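# Tight Bounds for Depth Reduction in Explainable $k$-Center Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that explainable $k$-center clustering admits no constant-factor reduction to logarithmic depth, even in the plane. For all $k$ and $h$, we construct $4k$ integer points whose ordinary and explainable radii equal one, but on which any threshold tree with at most $k$ nonempty leaves and depth at most $h$ has radius at least $\frac17\min\{\sqrt k,k/h\}-3$. The best earlier lower bound was the constant $\sqrt{17/2}$. A matching upper bound shows that logarithmic depth costs a factor $\Theta(\sqrt k)$ in the plane. We also determine the order of the loss in every fixed dimension $d$ when $s<k$ extra leaves are allowed. With $w=k/(s+1)$, it is $\Theta(\min\{w^{1-1/d},1+w/h^{1/(d-1)}\})$ from logarithmic depth up to depth $k/2$, and $\Theta(1+(k-h)^{1-1/(d-1)}/(s+1))$ beyond.

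## 1 Introduction

In the model of Dasgupta et al. [1], a clustering is explainable if its clusters are the leaves of a decision tree that tests one coordinate at each node. For $k$-center in fixed dimension $d$, Laber and Murtinho [2] proved that this requirement increases the optimal radius by a worst-case factor of $\Theta(k^{1-1/d})$. Their trees have no depth restriction, so one explanation may consist of $k-1$ tests.

The further loss caused by limiting depth is the *price of depth reduction* of Deng et al. [3]. They showed that it is unbounded for planar $k$-means and $k$-median, and at least $2-\varepsilon$ for planar $k$-center. They asked whether shallow $k$-center explanations can always achieve factor 2, or some other absolute constant [3, Open Problem 1]; see also [4, Open Problem 6]. Xiu [5] excluded factor 2 by proving a lower bound of $\sqrt{17/2}$ at every depth below $k-1$. The question of a larger constant was left open there.

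We prove that no constant suffices. For $\log_2k+12\le h\le k-1$, the planar price of depth $h$ is

$$\Theta\bigl(\min\{\sqrt k,\ k/h\}\bigr).$$

Passing from a deep explanation to a shallow one can therefore cost as much, in order of magnitude, as requiring an explanation in the first place. We extend the result to every fixed dimension and to trees with extra leaves, a relaxation studied for $k$-means in [6].

Several ingredients have earlier sources. The ladder of [3, 5] uses unit diamonds with touching projections to force the order of cuts. Our modular sequence is a variant of the digit-rotation construction in [2], and Lemma 14 refines the algorithm of [2] that combines clean cuts with grids. We also use the alphabetic codes of Gilbert and Moore [7] and the shifting technique of Hochbaum and Maass [8]. All the facts we need are proved below.

The lower bound arranges widely separated clusters along thin rods, alternately horizontal and vertical. Each rod carries a lock that blocks the cut needed to remove the next rod. Since merging clusters is expensive, a good tree must remove the rods in order. The upper bound shortens long paths in an optimal tree. If a path removes few clusters near the corners of its bounding box, most of its cuts can be combined. If it removes many, merging them saves enough leaves to pay for a shortcut.

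## 2 Model and results

Inputs are finite sets $X\subset\mathbb R^d$ with $d\ge2$. The *radius* of a partition is the largest radius of a smallest Euclidean ball enclosing one of its parts. Thus centers are unrestricted. Let $\mathrm{OPT}(X,k)$ be the least radius of a partition into at most $k$ parts.

A *threshold tree* is a finite binary tree whose internal nodes carry tests $x_c<\theta$, with $1\le c\le d$ and $\theta\in\mathbb R$. Its nonempty leaves partition $X$, and $\mathrm{cost}(T;X)$ is the radius of that partition. Depth is measured in edges. Deleting the tests that send all their input to one child is called *pruning*. It preserves the partition and does not increase depth. A pruned tree with $m$ leaves has $m-1$ internal nodes, and hence depth at most $m-1$.

Write $\mathrm{OPT}_{\exp}(X,k)$ for the least cost of a tree with at most $k$ nonempty leaves, and $\mathrm{OPT}^h_{\exp}(X,k)$ for the same minimum over trees of depth at most $h$. The price of depth $h$ with $s$ extra leaves is

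$$P_d(k,s,h):=\sup_{X\subset\mathbb R^d,\ k<|X|<\infty}\frac{\mathrm{OPT}^h_{\exp}(X,k+s)}{\mathrm{OPT}_{\exp}(X,k)}.$$

The lower bounds of [3, 5] concern $d=2$ and $s=0$. Throughout, implied constants depend only on $d$.

**Theorem 1** (Unbounded planar obstruction). *For all integers $k\ge2$ and $h\ge1$, there is an explicit set $X_{k,h}\subset\mathbb Z^2$ of $4k$ points such that:*

*(i) $\mathrm{OPT}(X_{k,h},k)=\mathrm{OPT}_{\exp}(X_{k,h},k)=1$;*

*(ii) if a threshold tree $T$ has at most $k$ nonempty leaves and depth at most $h$, then*

$$\mathrm{cost}(T;X_{k,h})\ge\tfrac17\min\{\sqrt k,\ k/h\}-3.$$

**Corollary 2** (No constant factor at logarithmic depth). *Fix $C,H>0$. For every sufficiently large $k$, there is a planar instance $X$ on which all trees with at most $k$ nonempty leaves and depth at most $H\lceil\log_2(k+1)\rceil$ cost more than $C\,\mathrm{OPT}_{\exp}(X,k)$.*

The next theorem shows that Theorem 1 has the right order and gives the general trade-off.

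**Theorem 3** (Depth, leaves, and radius). *Fix $d\ge2$. Let $k,s,h$ be integers with $0\le s<k$ and $\log_2(k(s+1))+6d\le h\le k-1$. Put $w=k/(s+1)$. Then $P_d(k,s,h)=\Theta(F)$, where*

$$F=\begin{cases}\min\left\{w^{1-1/d},\ 1+\dfrac{w}{h^{1/(d-1)}}\right\},&h\le k/2,\\[3mm] 1+\dfrac{(k-h)^{1-1/(d-1)}}{s+1},&h>k/2.\end{cases}\tag{1}$$

## 3 The rods and their separated sites

For an even integer $n\ge2$, define

$$N=n^{d-1}+1,\qquad \rho=\frac N{n+1},\qquad \pi(j)=(nj\bmod N,\ \dots,\ n^{d-2}j\bmod N).$$

Residues lie in $\{0,\dots,N-1\}$. In the plane, $N$ is any odd integer at least three, $\rho=1$, and the vector $\pi(j)$ is empty.

**Lemma 4** (Modular separation). *Over any $N$ consecutive integers $j$, each coordinate of $\pi(j)$ takes every value in $\{0,\dots,N-1\}$. For distinct integers $j,l$,*

$$\|(j,\pi(j))-(l,\pi(l))\|_\infty\ge\rho.$$

*Proof.* The first claim holds because $\gcd(n,N)=1$. For the second, we may assume $\delta=|j-l|<\rho$. Since $n^{d-2}\ge\rho$, there is a least $r\in\{1,\dots,d-2\}$ with $n^r\delta\ge\rho$. Minimality gives $n^r\delta<n\rho=N-\rho$. The difference of the $r$th coordinates of $\pi(j)$ and $\pi(l)$ is congruent to $\pm n^r\delta$ modulo $N$, so its absolute value is at least $\rho$. $\square$

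Fix an integer $g$ with $1\le g\le(n+1)/4$, and put $J=3N$. Then

$$g\le g\rho\le N/4.\tag{2}$$

For $\zeta\in\mathbb R^{d-2}$, let $\langle\xi,\eta,\zeta\rangle_j$ denote $(\xi,\eta,\zeta)$ when $j$ is even and $(\eta,\xi,\zeta)$ when $j$ is odd. The coordinate holding $\xi$ is *axial* for $j$, and the one holding $\eta$ is *transverse*. Let $\mathbf1\in\mathbb R^{d-2}$ be the all-ones vector.

For $0\le j<J$, *rod* $j$ consists of one *lock* $\kappa_j$ and $2g-1$ *beads* $b_{j,i}$, where $1\le i\le2g-1$:

$$\begin{aligned}\kappa_j&=\bigl\langle g(j+3),\ \ g(j+1),\ \ g\pi(j)+\mathbf1\bigr\rangle_j,\\ b_{j,i}&=\bigl\langle gJ+1+(i-1)N+(j\bmod N),\ \ gj+i,\ \ g\pi(j)+i\mathbf1\bigr\rangle_j.\end{aligned}$$

We call these $6gN$ points *sites*. The *diamond* of a site $p$ is

$$Q(p)=2p+\{\pm e_1,\dots,\pm e_d\}.$$

It has radius exactly one and spans $[2p_c-1,2p_c+1]$ in coordinate $c$. Two such intervals touch when the site coordinates differ by one, and are disjoint when they differ by at least two.

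The number $(J-j)+(j\bmod N)$ is a positive multiple of $N$. Consequently

$$g(J-j)+(j\bmod N)\ge N\qquad(0\le j<J).\tag{3}$$

**Lemma 5** (Site separation). *Any two of the sites are at $\ell_\infty$-distance at least $g\rho-1$. Hence points of different diamonds are at Euclidean distance at least $2(g\rho-2)$.*

*Proof.* The first two coordinates of $\kappa_j$ have mean $g(j+2)$, and its other coordinates are $g\pi(j)+\mathbf1$. By Lemma 4, two locks are at $\ell_\infty$-distance at least $g\rho$.

Put $\lambda(p)=p_1-p_2$, so that $\|p-q\|_\infty\ge|\lambda(p)-\lambda(q)|/2$. Every lock has $|\lambda|=2g\le N/2$. For a bead, (3) gives

$$(-1)^j\lambda(b_{j,i})=g(J-j)+(j\bmod N)+(i-1)(N-1)\ge N.$$

A bead is therefore at $\ell_\infty$-distance at least $N/4\ge g\rho$ from every lock, and from every bead on a rod of the opposite parity.

It remains to compare $b_{j,i}$ and $b_{l,i'}$ with $j\equiv l\pmod2$. If $j=l$ or $|i-i'|\ge2$, their axial coordinates differ by at least $N$. Otherwise their non-axial coordinates differ by

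$$g\bigl(j-l,\ \pi(j)-\pi(l)\bigr)+(i-i')(1,\dots,1),$$

with $j\ne l$ and $|i-i'|\le1$. By Lemma 4, this vector has $\ell_\infty$-norm at least $g\rho-1$.

Passing to diamonds doubles each coordinate difference and then changes it by at most two. $\square$

A *layout* is a finite family of disjoint finite sets, called *clusters*, each containing at least two points. A tree *isolates* a layout if its nonempty leaf sets on the union are exactly the clusters.

**Lemma 6** (Radius-one witness). *The $6gN$ diamonds are disjoint, and some threshold tree isolates them.*

*Proof.* Along rod $j$, consecutive beads differ by $N$ in the axial coordinate. By (2) and (3), the first bead lies beyond the lock by

$$g(J-j)+(j\bmod N)+1-3g\ge N+1-3g\ge2.$$

So axial cuts separate the diamonds of one rod, and the smallest axial value on rod $j$ is $g(j+3)$.

Now consider the transverse coordinate of rod $j$. Its sites have values strictly between $gj$ and $g(j+2)$. In this same coordinate, a later rod $l$ of equal parity has values above $gl\ge g(j+2)$. A later rod $l$ of opposite parity has values at least $g(l+3)>g(j+2)$. The threshold $2g(j+2)$ thus separates the diamonds of rod $j$ from all later ones. Remove the rods in order and divide each by axial cuts. $\square$

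## 4 The depth forced by the locks

**Lemma 7** (Rigidity). *Suppose a layout has $k$ clusters, and points of different clusters are at distance at least $2R$. Consider a partition of its union into at most $k+s$ parts, with radius less than $R$. Then all but at most $s$ of the clusters are parts of this partition.*

*Proof.* Every part has diameter below $2R$ and so lies in one cluster. Each cluster uses at least one part, and a cluster that is not itself a part uses at least two. $\square$

The *shadow* of a family $\mathcal S$ in coordinate $c$ is

$$\bigcup_{A\in\mathcal S}\Bigl[\min_{p\in A}p_c,\ \max_{p\in A}p_c\Bigr].$$

We say that $\mathcal S$ *binds* a subfamily $\mathcal S'$ if, in every coordinate, the shadow of $\mathcal S'$ lies in a single connected component of the shadow of $\mathcal S$.

**Lemma 8** (Binding chains). *Let $\mathcal S_0\supseteq\dots\supseteq\mathcal S_q$ be nonempty subfamilies of a layout. Suppose that, for each $i<q$, the family $\mathcal S_i$ has at least two clusters and binds $\mathcal S_{i+1}$. Then every tree isolating the layout has depth at least $q$.*

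*Proof.* Let $i<q$, and suppose a node receives all of $\mathcal S_i$. This node is internal, and its test $x_c<\theta$ splits no cluster of $\mathcal S_i$. Each interval defining the shadow therefore lies in $(-\infty,\theta)$ or in $[\theta,\infty)$. There are finitely many intervals and they are closed, so each component also lies on one side. One child receives all of $\mathcal S_{i+1}$. Starting at the root, we obtain a path of length $q$. $\square$

**Lemma 9** (Depth of the rod layout). *Every tree isolating the $6gN$ diamonds has depth greater than $N$.*

*Proof.* Let $\mathcal S_j$ consist of the diamonds of rods $j,\dots,J-1$. By Lemma 8, it suffices to show that $\mathcal S_j$ binds $\mathcal S_{j+1}$ for $0\le j\le N$.

Consecutive site values give touching intervals. So, for each coordinate $c$, we need an interval of integers with two properties: it contains all site values on rods after $j$, and each of its members is a site value on some rod $l\ge j$.

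For $c\ge3$, use $[1,g(N-1)+2g-1]$. It contains all site values. At least $N$ consecutive rods remain, so by Lemma 4 their beads take every value $ga+i$ with $0\le a<N$ and $1\le i\le2g-1$. These values fill the interval.

For $c\in\{1,2\}$, let $l_0\in\{j+1,j+2\}$ be the index for which $c$ is transverse. Use the integers in

$$I=\bigl(gl_0,\ gJ+(2g-1)N\bigr].$$

The upper end is the largest axial value of any site, and a site's transverse value is below its axial value. A rod $l>j$ has values above $gl\ge gl_0$ if $c$ is transverse for it, and at least $g(l+3)>gl_0$ if $c$ is axial. This proves the first property.

For the second, let $x\in I$ be an integer. Suppose first that $x\le gJ$. Choose $l\equiv l_0\pmod2$ with $gl<x\le g(l+2)$; then $l_0\le l<J$. If $x<g(l+2)$, it is the transverse value of a bead on rod $l$. If $x=g(l+2)$, it is the axial value of $\kappa_{l-1}$, and $l-1\ge j$.

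Suppose next that $x>gJ$. At least $2N$ rods remain, including $N$ successive rods $l$ of the parity for which $c$ is axial. Since $N$ is odd, their indices run through all residues modulo $N$. Their beads have axial values $gJ+1+(i-1)N+(l\bmod N)$, which fill the rest of $I$. $\square$

*Proof of Theorem 1.* Put $D=\max\{h,\sqrt k\}$ and $\mu=k/D=\min\{\sqrt k,k/h\}$. If $\mu<28$, let $X_{k,h}$ consist of $k$ integer diamonds spaced far apart on the first axis.

If $\mu\ge28$, then $D\ge28$. Let $N$ be the least odd integer at least $D$, so that $N\le7D/6$. Put $n=N-1$ and $g=\lfloor k/(6N)\rfloor$. Then $g\ge\lfloor\mu/7\rfloor\ge4$, and $g\le N/6$ because $k\le N^2$. Take the planar rod layout and append $k-6gN$ integer diamonds to its right, leaving horizontal gaps of at least $2g$. By Lemma 5, points of different diamonds are at distance at least $2(g-2)$.

In both cases we have $k$ diamonds at mutual distance at least two, and a tree isolates them. Both optima are therefore at most one. By Lemma 7, a partition into at most $k$ parts with radius below one would consist of the diamonds, which have radius one. This is impossible, proving (i). It also proves (ii) when $\mu<28$.

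When $\mu\ge28$, a tree with at most $k$ nonempty leaves and cost below $g-2$ isolates the diamonds by Lemma 7. Its depth exceeds $N\ge h$ by Lemma 9. Since $g-2\ge\mu/7-3$, part (ii) follows. $\square$

## 5 Obstructions that survive extra leaves

Call a layout of $M$ clusters an *$(M,t,h,R)$-obstruction* if, after a suitable rescaling:

- each cluster has radius at most one, and some tree isolates the layout;
- points of different clusters are at distance at least $2R$;
- whenever fewer than $t$ clusters are deleted, every tree isolating the rest has depth greater than $h$.

By Lemmas 5, 6, and 9, the rod layout is a $(6gN,1,N,g\rho-2)$-obstruction.

**Lemma 10** (Copies). *For $0\le s<k$, we have $P_d(k,s,h)\ge1$. If an $(M,t,h,R)$-obstruction exists with $t\lfloor k/M\rfloor>s$, then $P_d(k,s,h)\ge R$.*

*Proof.* On $k$ distant diamonds, radius below one requires at least $2k>k+s$ parts. This proves the first claim.

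For the second, place $\lfloor k/M\rfloor$ copies of the rescaled obstruction far apart along the first axis. Add distant diamonds to reach $k$ clusters. The explainable optimum is positive and at most one.

Suppose a tree with at most $k+s$ nonempty leaves costs less than $R$. By Lemma 7, at most $s$ clusters fail to be leaf sets, so some copy contains fewer than $t$ of them. The tree isolates the other clusters of that copy, and its depth exceeds $h$. $\square$

For larger depths we use a second layout, in which overlapping pairs act as repeated locks. The parameters $n,N,\rho,\pi$ are those of Section 3.

**Lemma 11** (Overlapping pairs). *For integers $t\ge1$ and $M\ge N+2t$, there is an obstruction with parameters*

$$\left(M,\ t,\ M-N-2t,\ \frac{\rho-2t}{2t\sqrt{d-1}}\right).$$

*Proof.* For $0\le j<M$, put

$$p_j=(j,j,\pi(j)),\qquad A_j=\bigl\{p_j,\ p_j+\langle2t,0,2t\mathbf1\rangle_j\bigr\}.$$

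Each pair has radius $t\sqrt{d-1}$. All offset coordinates lie in $[0,2t]$, so Lemma 4 puts different pairs at distance at least $\rho-2t$. Both points of $A_j$ have transverse value $j$, whereas later points have value at least $j+1$ in that coordinate. Hence the pairs are disjoint, and a tree isolates them by removing them in order.

Delete fewer than $t$ pairs, and let $\mathcal S_j$ be the family of surviving $A_l$ with $l\ge j$. Call $j$ *good* if $0\le j\le M-N$ and both $A_j$ and $A_{j+1}$ survive. We claim that $\mathcal S_j$ binds $\mathcal S_{j+1}$ for every good $j$.

In a coordinate $c\ge3$, the intervals of $\mathcal S_j$ have length $2t$. Their left endpoints form a subset of $\{0,\dots,N-1\}$ that misses fewer than $t$ values, by Lemma 4. The shadow is therefore connected.

For $c\in\{1,2\}$, let $l_0\in\{j,j+1\}$ be the index for which $c$ is axial. Among any $t$ successive pairs of this parity, one survives. The intervals $[l,l+2t]$ of the surviving $l\ge l_0$ of this parity thus have a connected union containing $[l_0,M-1]$. Every pair $A_l\in\mathcal S_{j+1}$ of the other parity projects to the point $l\in[l_0,M-1]$. This proves the claim.

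Let $j_1<\dots<j_q$ be the good indices. Each deletion spoils at most two indices, so $q\ge M-N+1-2(t-1)>M-N-2t$. Apply Lemma 8 to $\mathcal S_{j_1},\dots,\mathcal S_{j_q},\mathcal S_{j_q+1}$. $\square$

*Proof of the lower bound in Theorem 3.* Since the price is at least one, it suffices to bound it below by $\Omega(F)-O(1)$. In particular, cases with $F=O(1)$ need no argument. Put $\Lambda=6\cdot2^d$. As $F\le1+w$, we may assume $w\ge\Lambda^d$.

Suppose first that $h\le w/\Lambda$, which implies $h\le k/2$. Put $D=\max\{h,w^{1-1/d}\}\le w/\Lambda$, and let $n$ be the least even integer at least $D^{1/(d-1)}$. Then

$$n\le2D^{1/(d-1)},\qquad h<N\le2^dD,\qquad n^d\ge w.$$

Hence $g=\lfloor w/(6N)\rfloor$ satisfies $1\le g\le n/6$. The rod layout has $6gN\le w$ clusters, so $s+1$ copies fit in the budget. Lemma 10 bounds the price below by $g\rho-2$, and

$$g\rho\ge\frac{w}{12(n+1)}\ge\frac{w}{36D^{1/(d-1)}}\ge\frac{F-1}{36}.$$

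Now suppose that $h>w/\Lambda$. Put

$$u=\min\{h,k-h\},\qquad M=h+u,\qquad t=\left\lceil\frac{s+1}{\lfloor k/M\rfloor}\right\rceil.$$

Since $M\le\min\{k,2h\}$, we have $\lfloor k/M\rfloor\ge k/(4h)$, and so $t\le1+4h/w=O(h/w)$. In both cases of (1),

$$F\le1+u^{1-1/(d-1)}\,\frac wh=O\left(1+\frac{u^{1-1/(d-1)}}t\right).$$

This is $O(1)$ if $t>u/4$ or $u<2^{d+1}$. Otherwise take the largest even $n\ge2$ with $N\le u/2$. Then $M-N-2t\ge h$ and $\rho\ge n^{d-2}/2=\Omega(u^{1-1/(d-1)})$. Lemmas 10 and 11 bound the price below by $\Omega(\rho/t)-1$, as required. $\square$

## 6 Rebuilding an explanation at smaller depth

The *extent* of a finite set in a coordinate is its maximum value minus its minimum value. Its *width* is its largest extent. A set of width $C$ has radius at most $\sqrt d\,C/2$.

Fix a *reference tree* that partitions $X$ into at most $k$ *reference clusters*, each of width at most one. For $Y\subseteq X$, let $m(Y)$ count the reference clusters meeting $Y$. Fix also $0\le s<k$, and put $w=k/(s+1)$ and $W=2dw$.

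In a *round*, each current part may be divided into nonempty slabs by any number of thresholds in one coordinate. The choices may differ between parts. If a set has extents at most $n_1C,\dots,n_dC$, with positive integers $n_c$, then $d$ rounds divide it into at most $\prod_cn_c$ parts of width at most $C$. We call this *gridding*.

**Lemma 12** (Rounds and depth). *A partition into $L$ parts obtained in $q$ rounds is induced by a tree of depth at most $\log_2L+2q$.*

*Proof.* We use the construction of [7]. Give each intermediate part a weight equal to the number of final parts inside it. Suppose a part of weight $\omega$ is divided into slabs of weights $\omega_1,\omega_2,\dots$, listed in order. Divide $[0,1)$ into consecutive intervals of lengths $\omega_i/\omega$, and represent each slab by the midpoint of its interval.

Bisect $[0,1)$ repeatedly, stopping whenever at most one midpoint remains. Each bisection respects the order of the slabs and so corresponds to a threshold test. The $i$th midpoint is more than $\omega_i/(2\omega)$ from all the others. It is therefore alone after at most $\log_2(\omega/\omega_i)+2$ tests. Over the $q$ rounds, the logarithms telescope to $\log_2L$. $\square$

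**Lemma 13** (Localization). *In $d$ rounds, $X$ can be divided into parts $Y$ of width at most $W$ with $\sum_Ym(Y)\le k+s$.*

*Proof.* Shift a grid of side $W$ uniformly and independently in each coordinate. In one coordinate, a reference cluster is cut at most once, and with probability at most $1/W$. Since $d/W\le1/2$, the expected value of $\sum_Ym(Y)$ is at most

$$k(1+1/W)^d<k(1+2d/W)=k+s+1.$$

The sum is an integer, so some shift makes it at most $k+s$. $\square$

**Lemma 14** (A bounded number of rounds). *In $2d$ rounds, any $Y\subseteq X$ of width at most $W$ can be divided into at most $m(Y)$ parts of width at most $C=2W^{1-1/d}$.*

*Proof.* Initially $Y$ is the only part, and it is unfrozen. In round $c=1,\dots,d$, consider each unfrozen part $Z$ and the nonempty intersections of reference clusters with $Z$. Cut at all gaps of their shadow in coordinate $c$. This preserves the sum of the $m$-values. Each resulting part $Z'$ has a connected shadow in coordinate $c$, so its extent there is at most $m(Z')$. Freeze $Z'$ if this extent exceeds $C$.

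After these rounds, all unfrozen parts have width at most $C$. A frozen part $Z$ has an extent $\ell$ with $C<\ell\le\min\{W,m(Z)\}$. Grid it in $d$ further rounds. The number of resulting parts is at most

$$\lceil\ell/C\rceil\,\lceil W/C\rceil^{d-1}\le\frac{2^d\ell W^{d-1}}{C^d}=\ell\le m(Z).\qquad\square$$

The next lemma uses the cuts of the reference tree as well as its clusters.

**Lemma 15** (Path compression). *There is a constant $K=K(d)$ with the following property. Let $n\ge1$ be an integer, let $C\ge1$, and let $Y\subseteq X$ have width at most $nC$. Then $Y$ has a tree of depth at most $Kn^{d-1}$ with at most $m(Y)$ nonempty leaves, each of width at most $C$.*

*Proof.* We recursively construct a tree with at most $m(Z)$ nonempty leaves for each nonempty $Z\subseteq Y$.

Call $Z$ *thin* if one of its extents is at most $2C$. Gridding a thin set uses at most $2n^{d-1}$ leaves, and the reference tree uses $m(Z)$. Choose whichever has fewer nonempty leaves, and prune it. This finishes $Z$ within budget at depth below $2n^{d-1}$.

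Suppose $Z$ is not thin. Prune the reference tree to $Z$; in this step, its leaf sets are called clusters. Let $\Phi$ denote the sum of the $d$ extents of a set. Choose a deepest node $v$ whose point set $V$ satisfies

$$\Phi(V)>\Phi(Z)-C.$$

Every extent of $V$ exceeds $C\ge1$, so $v$ is internal. The sets $V_1,V_2$ at its children satisfy

$$\Phi(V_1),\ \Phi(V_2)\le\Phi(Z)-C.\tag{4}$$

Let $\prod_c[\alpha_c,\beta_c]$ be the bounding box of $V$. Call the $2d$ halfspaces $\{x_c<\alpha_c\}$ and $\{x_c>\beta_c\}$ *outer*. A point of $Z$ in an outer halfspace is within $C$ of the corresponding face of the bounding box of $Z$. In particular, the part of $Z$ in any outer halfspace is thin.

The path from the root to $v$ discards halfspaces $G_1,G_2,\dots$ in order. Each misses $V$, and so lies in the outer halfspace facing the same way. Call that outer halfspace its *type*. Every cluster outside $V$ has a *time* $i$: it lies in $G_i$ and misses $G_1,\dots,G_{i-1}$.

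A cluster is a *corner cluster* if it meets at least two outer halfspaces. It lies wholly in one of them and misses the opposite one. Hence it meets outer halfspaces of two different coordinates. Put $E=8d(d-1)n^{d-2}$.

*Case 1: there are at most $E$ corner clusters.* Mark their times. The unmarked indices form at most $E+1$ maximal runs of consecutive integers. Keep every marked halfspace, and in each run keep just one largest halfspace of each type that occurs. Apply the kept cuts in their original order. There are at most $E+2d(E+1)$ of them.

A cluster with a marked time is removed whole at that time. A cluster with an unmarked time misses all halfspaces preceding its run. Since it is not a corner cluster, it also misses the halfspaces of other types in its run, and it lies in the kept halfspace of its own type. It too is removed whole. Thus the kept cuts leave exactly $V$. The removed pieces are thin, and their $m$-values sum to $m(Z\setminus V)$.

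*Case 2: there are more than $E$ corner clusters.* Cut off the $2d$ outer halfspaces one after another, leaving $V$. Consider a piece removed by a cut in coordinate $c$. For each $c'\ne c$, trim from it the points within $2C$ of the minimum of coordinate $c'$ on $Z$, and then those within $2C$ of the maximum.

There are at most $4d(d-1)$ trimmings in total. Each has extent at most $C$ in its coordinate $c$ and at most $2C$ in its coordinate $c'$. Gridding one uses at most $2n^{d-2}$ leaves, so the trimmings together use at most $E$.

No corner cluster meets the untrimmed remainder of a piece. Indeed, it meets an outer halfspace of some coordinate $c'\ne c$. Its width is at most $1\le C$, so all its points lie within $2C$ of an extreme value of coordinate $c'$ on $Z$. Every other cluster outside $V$ meets only one outer halfspace, and hence only one piece. The remainders are therefore thin sets whose $m$-values sum to less than $m(Z\setminus V)-E$.

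In both cases, $O(n^{d-2})$ cuts separate $V$ from a collection of thin sets. These sets can be finished with at most $m(Z\setminus V)$ leaves in total, at additional depth below $2n^{d-1}$. Now apply the reference cut at $v$ and recurse on $V_1$ and $V_2$. The leaf budget holds because

$$m(Z)=m(Z\setminus V)+m(V_1)+m(V_2).$$

Since $\Phi(Y)\le dnC$, inequality (4) allows at most $dn$ recursive steps along any path. The total depth is at most $dn\cdot O(n^{d-2})+2n^{d-1}=O(n^{d-1})$. $\square$

**Proposition 16** (Rebuilding). *If $h\ge\log_2(k(s+1))+6d$, then $X$ has a tree of depth at most $h$ with at most $k+s$ nonempty leaves, each of width*

$$O\Bigl(\min\bigl\{w^{1-1/d},\ 1+w/h^{1/(d-1)}\bigr\}\Bigr).$$

*Proof.* Lemmas 13 and 14 give at most $k+s$ parts of width $O(w^{1-1/d})$ in $3d$ rounds. Lemma 12 realizes them at depth at most $\log_2(k+s)+6d\le h$. This gives the first bound, which is the smaller one when $h\le w^{1-1/d}$.

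Assume $h>w^{1-1/d}$, so that $w\le h^2$. By Lemma 12, realizing only the partition of Lemma 13 leaves a depth budget of at least

$$h':=h-\log_2k-2d-1\ge\log_2(s+1)+2d+1.$$

Since $\log_2k=\log_2(s+1)+\log_2w$, we obtain $h\le2h'+2\log_2h$. As $h\ge12$, we have $2\log_2h\le2h/3$, and hence $h'\ge h/6$.

If $h'<K$, then $h$ and $w$ are bounded, and the first bound suffices. Otherwise apply Lemma 15 to every part of Lemma 13, with

$$n=\lfloor(h'/K)^{1/(d-1)}\rfloor,\qquad C=\max\{1,W/n\}.$$

The depth and leaf budgets hold, and $C=O(1+w/h^{1/(d-1)})$. $\square$

*Proof of the upper bound in Theorem 3.* Rescale so that $\mathrm{OPT}_{\exp}(X,k)=1/2$, and use a pruned optimal tree as the reference tree. It suffices to obtain leaves of width $O(F)$. Proposition 16 does this when $h\le k/2$.

Let $h>k/2$. Choose a positive integer $u_0=u_0(d)$ such that $U\ge\log_2(4U^2)+6d$ for all $U\ge u_0$. Put $U=\max\{k-h,u_0\}=\Theta(k-h)$. If $k\le4U$, the second bound of Proposition 16 is already $O(F)$. If the reference tree has depth at most $h$, keep it.

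Otherwise, let $v$ be the node at depth $k-2U$ on a longest root-to-leaf path. Each ancestor of $v$ has a nonempty branch off this path, so the subtree at $v$ has $k'\le2U$ leaves. Its depth is at least $h+1-(k-2U)\ge U+1$, so it contains at least $U+1$ internal nodes. Every leaf outside it therefore has depth at most $k-1-(U+1)\le h$.

Apply Proposition 16 to this subtree, with depth $U$ and $s'=\min\{s,k'-1\}$ extra leaves. The hypothesis holds because $k'(s'+1)\le4U^2$. The new leaves have depth at most $k-U\le h$ in the full tree, which has at most $k+s$ nonempty leaves. Their width is

$$O\left(1+\frac{k'}{(s'+1)U^{1/(d-1)}}\right)=O\left(1+\frac{U^{1-1/(d-1)}}{s+1}\right)=O(F).\qquad\square$$

## 7 Logarithmic depth and the scope of the bounds

*Proof of Corollary 2.* Apply Theorem 1 with $h=\lfloor\sqrt k\rfloor$. For large $k$, we have both $H\lceil\log_2(k+1)\rceil\le h$ and $\sqrt k/7-3>C$. $\square$

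Theorem 3 identifies the resources needed for a constant loss. In the plane with $k$ leaves, depth $\Omega(k)$ is necessary and sufficient. At depth $\lceil2\log_2k\rceil+12$, the number of extra leaves that is necessary and sufficient is $\Theta(k/\log k)$. Higher dimensions behave differently. For $d\ge3$ and $s=0$, even depth $\lfloor k/2\rfloor$ costs $\Theta(k^{1-1/(d-1)})$, and the loss is bounded only when $k-h$ is bounded.

Some lower limit on depth is unavoidable. For $h<\log_2k$, a tree has fewer than $k$ leaves, and $k$ distant diamonds show that the price is infinite. When $s=0$, Theorem 3 starts within an additive $6d$ of this limit.

We have not optimized the constants or their dependence on $d$. The bound of Theorem 1 exceeds $\sqrt{17/2}$ whenever $\min\{\sqrt k,k/h\}\ge42$. At depth $k-2$ in the plane, Theorem 3 shows that the price stays bounded as $k$ grows. Its exact value there is open, and we do not improve the numerical lower bound of [5] at that depth.
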